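# Sharp limits of second-order sparsity for Gaussian kernel support vector machines on random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton based augmented Lagrangian methods for support vector machines (SVMs) solve linear systems whose order is the number of unbounded support vectors. This number is expected to be much smaller than the sample size $n$. In this paper, we determine how large it can be for independent samples from a cube of fixed dimension $q$. The Gaussian kernel has a fixed width, and the regularization parameter lies between two fixed powers of $n$. Suppose that the conditional probability of one class stays in a compact subinterval of $(1/2,1)$. Then the number $p$ of unbounded support vectors has exact order $\sqrt n$ for every input density bounded above and away from zero, and exact order $n/\log n$ for the product arcsine density. The latter order is the largest possible among input densities of finite entropy, whatever the law of the labels. In both examples, the error bound modulus of the problem is at least $\exp(cp^{1/q}\log n)$. If the conditional probability is moreover nearly constant, the augmented Lagrangian iterates started at zero have more than $n/2$ unbounded support vectors until the accumulated penalty reaches a threshold of the same form. A random Fourier or Nyström warm start computed by the same method does not change this.

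**Keywords**: support vector machines, unbounded support vectors, augmented Lagrangian method, error bound, positive cubature

## 1 Introduction

Support vector machines (SVMs) are usually trained through a quadratic program with one linear equality and a box constraint. Let $(\xi_i,y_i)$, $i=1,\dots,n$, be samples with inputs $\xi_i\in\Omega:=[-1,1]^q$ and labels $y_i=\pm1$. Let $K(s,t)=\exp(-\|s-t\|^2/2\alpha)$ and $Q_{ij}=y_iy_jK(\xi_i,\xi_j)$. The program is

$$
(\mathbf P)\qquad \min_{x\in\mathbb R^n}\Big\{f(x):=\tfrac12x^TQx-e^Tx+\delta_X(x)\Big\},\qquad X:=\{x\mid y^Tx=0,\ 0\le x\le Ce\},
$$

where $e$ is the vector of ones and $\delta_X$ is the indicator function of $X$. An index $i$ with $0<x_i<C$ is called an *unbounded support vector* of $x$. We write $p(x)$ for the number of such indices, and $p^*:=p(x^*)$ for the solution $x^*$.

Niu, Wang, Tang, Wang and Song [11] solve $(\mathbf P)$ by a sparse semismooth Newton based augmented Lagrangian (SSsNAL) method. Its efficiency rests on three ingredients.

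- The Newton system reduces to order $p(x)$, so that a direct solve costs $O(p(x)^3)$ operations. The number $p^*$ is expected to be small.
- An error bound with some modulus $\kappa$ gives the contraction factor $\kappa/\sqrt{\kappa^2+\sigma^2}$ for an exact outer step with penalty $\sigma$.
- A warm start with random Fourier features [12] is meant to provide the sparsity from the first iterations on.

The analysis in [11] does not say how $p^*$, $\kappa$ or the sparsity of the iterates depend on $n$.

The statistical literature mainly counts bounded and unbounded support vectors together. Steinwart [15] proved linear lower bounds for this total on noisy data. For the Gaussian kernel, under conditions on the distribution and the regularization, he showed that its fraction tends to twice the Bayes risk [16]. These results give no order of growth for $p^*$. All samples can become support vectors when the dimension grows with $n$ [5]. For the linear kernel, the optimal weight vector can vanish [13], and the effect of class imbalance is studied in [3]. With a fixed Gaussian kernel in fixed dimension, the eigenvalues decay faster than any power [1], which suggests that $p^*$ should grow only like a power of $\log n$. We are not aware of a published polynomial lower bound in this regime.

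In this paper, we prove such a bound together with a matching upper bound. The kernel width and the distribution are fixed, the samples are independent, and $C$ lies between two fixed powers of $n$. The lower bounds concern imbalanced data, for which $\eta(s):=\mathbb P(y=1\mid\xi=s)$ stays in a compact subinterval of $(1/2,1)$. The input density is comparable to $\prod_j(1-s_j^2)^{\beta-1}$ for some $\beta\ge1/2$. The following statements hold with probability close to one.

(I) The number $p^*$ has exact order $n^{1/(2\beta)}$ for $\beta>1/2$, and $n/\log n$ for $\beta=1/2$. In particular, uniform inputs give the order $\sqrt n$ in every dimension. Moreover, $p^*=O(n/\log n)$ for every $\eta$ and every input density of finite entropy (Theorems 1 and 2). Thus $p^*$ is sublinear, but in the worst case the passage from $n^3$ to $(p^*)^3$ saves only a factor of order $\log^3n$.

(II) Even the local error bound modulus is at least $\exp(c(p^*)^{1/q}\log n)$. For $q=1$ and $\beta=1/2$, this is $e^{cn}$ (Theorem 3).

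(III) Suppose also that $\eta$ is nearly constant. Then the outer iterates started at zero keep more than $n/2$ unbounded support vectors, and stay far from $x^*$, until the penalties sum to $\exp(c(p^*)^{1/q}\log n)$. Any of the steps may use a random Fourier or Nyström approximation of the kernel (Theorem 4).

The mechanism comes from the equality constraint, which makes constant decision functions free of charge. On imbalanced data, the SVM gives every minority sample the weight $C$ and tries to reproduce their moments with weighted majority samples. This is a kernel mean matching problem [6], and it can be solved exactly up to a degree that is polynomial in $n$. The bounds in (I) say that, up to a constant factor, there is one unbounded support vector per matched moment.

Several tools are classical. Positive cubature is derived from a Marcinkiewicz–Zygmund inequality by duality, as in [8]. The quadratic relation between the degree and the number of equidistant nodes appears in [20]. Positive weights on random nodes are studied in [4, 9, 10]. We also use the double sampling argument of [18] and a Remez-type estimate for analytic functions in the spirit of [2].

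Section 2 fixes the assumptions and collects auxiliary results. Section 3 proves (I), Section 4 proves (II) and (III), and Section 5 concludes.

**Notations:** $I_\pm$ are the index sets of the two classes, and $n_\pm:=|I_\pm|$. The space $\mathcal P_m$ consists of the polynomials of degree at most $m$ in each variable. For a polynomial $G$, $|G|_1$ is the sum of the absolute values of its coefficients. The supremum norm on $\Omega$ is $\|\cdot\|_\infty$, and $\operatorname{vol}$ is Lebesgue measure. The letters $B$ and $c$ denote large and small positive constants, which may change from line to line. A statement holds *with probability close to one* if, for every $\varepsilon>0$, its constants can be chosen so that it has probability at least $1-\varepsilon$ for all large $n$. Constants may depend on $\varepsilon$ and on the fixed parameters, but not on $n$, $C$ or the sample.

## 2 Preliminaries

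Throughout the paper, $q$, $\alpha$, a number $a>0$ and the law of the independent samples are fixed, and
$$n^{-a}\le C\le n^a .$$
All conclusions hold simultaneously for these values of $C$. The input law $\mu$ has a density $\rho$, and we put $\mu_+:=\eta\mu$ and $\mu_-:=(1-\eta)\mu$. Almost surely the inputs are distinct, so $Q$ is positive definite and $x^*$ is unique. The lower bounds use the following condition.

**Assumption A.** We have $1/2<\inf\eta\le\sup\eta<1$. For some $\beta\ge1/2$, the ratio $\rho(s)/\prod_j(1-s_j^2)^{\beta-1}$ is bounded above and away from zero.

Under this assumption we define
$$
p_n:=\begin{cases}n^{1/(2\beta)},&\beta>1/2,\\ n/\log n,&\beta=1/2,\end{cases}\qquad d_n:=p_n^{1/q}.
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For $v\in\mathbb R^n$, put
$$
w_v:=\sum_iv_iy_iK(\xi_i,\cdot),\qquad \Lambda_v(h):=\sum_iv_iy_ih(\xi_i).
$$
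Then $\|w_v\|^2=v^TQv$. For $h\in\mathcal H$, we have $\Lambda_v(h)=\langle w_v,h\rangle$ and $\|h\|_\infty\le\|h\|$. Write $w^*:=w_{x^*}$. The Karush–Kuhn–Tucker conditions provide $b\in\mathbb R$ such that
$$
y_i(w^*(\xi_i)+b)\ge1\ \text{ if }x_i^*<C,\qquad y_i(w^*(\xi_i)+b)\le1\ \text{ if }x_i^*>0. \tag{2.1}
$$
If both classes contain an index with $x_i^*<C$, then $w^*$ takes two values that differ by at least $2$. Hence
$$
\|w^*\|<1\quad\Longrightarrow\quad x_i^*=C\text{ for all }i\text{ in one of the two classes}. \tag{2.2}
$$

**Proposition 1.** Let $m\ge1$ and $\gamma(s):=\exp(-\|s\|^2/2\alpha)$.

(a) Every $h\in\mathcal H$ extends to an entire function with $|h(z)|\le\|h\|\exp(\|\operatorname{Im}z\|^2/\alpha)$. There is $T\in\mathcal P_m$ with $\|h-T\|_\infty\le\|h\|B^mm^{-m/2}$.

(b) If $G\in\mathcal P_m$, then $G\gamma\in\mathcal H$ and $\|G\gamma\|\le|G|_1(Bm)^{qm/2}$.

(c) If $G\in\mathcal P_m$, then $|G|_1\le B^m\int_{[-1/2,1/2]^q}|G|\,ds$.

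**Proof.** (a) We can write $h(s)=\mathbb E[\hat h(\omega)e^{i\omega^Ts}]$, where $\omega\sim N(0,I/\alpha)$ and $\mathbb E|\hat h|^2=\|h\|^2$. The Cauchy–Schwarz inequality gives the first bound. It also bounds the Taylor remainder of order $m$ by
$$\|h\|\,(\mathbb E|\omega^Ts|^{2m})^{1/2}/m!\le\|h\|\,(2q/\alpha)^{m/2}/\sqrt{m!}.$$

(b) The functions $s^\nu\gamma(s)/\sqrt{\alpha^{|\nu|}\nu!}$ form an orthonormal basis of $\mathcal H$ [17].

(c) Expand $G$ in products of the Legendre polynomials $L_{\nu_j}(2s_j)$. Each coefficient is at most $(2m+1)^q\int_{[-1/2,1/2]^q}|G|\,ds$, and the three-term recurrence gives $|L_j(2\,\cdot)|_1\le5^j$. ∎

Applying (a) to $h=w_v$ in the identity $\|w_v\|^2=\Lambda_v(w_v)$, we obtain
$$
\Lambda_v=0\text{ on }\mathcal P_m\quad\Longrightarrow\quad\|w_v\|\le\|v\|_1B^mm^{-m/2}. \tag{2.3}
$$

The next result is a special case of the inequalities of Mastroianni and Totik for doubling weights.

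**Proposition 2** ([7, Theorems 3.1 and 4.1]). Let $W(\theta)=|\sin\theta|^{2\beta-1}$ with $\beta\ge1/2$, and let $W_m(\theta)=m\int_{\theta-1/m}^{\theta+1/m}W$. Every trigonometric polynomial $T$ of degree at most $m$ satisfies
$$
\int_{-\pi}^{\pi}|T|W_m\le B\int_{-\pi}^{\pi}|T|W,\qquad \int_{-\pi}^{\pi}|T'|W\le Bm\int_{-\pi}^{\pi}|T|W .
$$

Finally, we count the samples in thin polynomial sublevel sets. Put $A_T:=\{s\in\Omega\mid|T(s)|\le1\}$.

**Proposition 3.** Let $m$ be a nonrandom integer, possibly depending on $n\ge2$, and let $D=\dim\mathcal P_m$.

(a) The inequalities $T<-1$, $T\in\mathcal P_m$, cut out at most $(N+1)^D$ subsets of any $N$ points.

(b) With probability at least $1-2/n$, the following holds for all $T\in\mathcal P_m$ with rational coefficients. If $\operatorname{vol}(A_T)\le n^{-7}$, then $A_T$ contains fewer than $7D$ samples with $\rho(\xi_i)\le n^4$.

**Proof.** Part (a) is Sauer's lemma for homogeneous half-spaces in dimension $D$.

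For (b), draw $n^2$ further independent inputs. The sets $A_T\cap\{\rho\le n^4\}$ under consideration have probability at most $n^{-3}$. If one of them contains at least $7D$ original samples, then with conditional probability at least $1/2$ it contains no new input. By (a), these sets cut out at most $(n+n^2+1)^{2D}\le n^{6D}$ subsets of the combined sample. Under a random permutation, a given subset of size at least $7D$ falls into the first $n$ positions with probability at most $n^{-7D}$. The failure probability is therefore at most $2n^{-D}$. ∎

## 3 The number of unbounded support vectors

In this section, we first estimate $\|w^*\|$ from both sides. We then convert these estimates into bounds on $p^*$. We often use the coordinates $s_j=\cos\theta_j$, $\theta\in[0,\pi]^q$. Under Assumption A, the densities of $\mu$ and $\mu_\pm$ in these coordinates are comparable to $\prod_jW(\theta_j)$.

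### 3.1 The cancellation of moments

**Proposition 4.** Let Assumption A hold, and let $0<\delta\le1$. With probability close to one, for $m=\lfloor cd_n\rfloor$,
$$
\Big|\frac1n\sum_{i\in I_\pm}\chi(G(\xi_i))-\int\chi(G)\,d\mu_\pm\Big|\le\delta\int|G|\,d\mu \tag{3.1}
$$
for all $G\in\mathcal P_m$ and all $1$-Lipschitz functions $\chi$ with $\chi(0)=0$.

**Proof.** Divide $[0,\pi]^q$ into $M^q$ cubes of side $h=\pi/M$, where $M=\lfloor c_1d_n\rfloor$. Suppose that the $j$th side of a cube $R$ is the $l_j$th interval from the nearer endpoint. Then $\mu_\pm(R)\ge cM^{-2\beta q}\prod_jl_j^{2\beta-1}$. Let $n_\pm(R)$ count the samples of each class in $R$. By Chernoff's inequality, the estimates
$$
|n_\pm(R)/n-\mu_\pm(R)|\le\tfrac\delta2\mu_\pm(R)\quad\text{for all }R \tag{3.2}
$$
fail with probability at most
$$
B\sum_{l\in\{1,\dots,M\}^q}\exp\Big(-c\delta^2nM^{-2\beta q}\prod_jl_j^{2\beta-1}\Big),
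$$
where $B$ and $c$ do not depend on $c_1$. If $\beta>1/2$, then $nM^{-2\beta q}\ge c_1^{-2\beta q}$, and the sum over all of $\mathbb N^q$ tends to zero with $c_1$. If $\beta=1/2$, the sum is at most $n\exp(-c\delta^2c_1^{-q}\log n)$. In both cases, a small $c_1$ makes the failure probability as small as desired.

Put $T(\theta)=G(\cos\theta_1,\dots,\cos\theta_q)$. On an interval, a function $u$ equals its mean plus an integral of $u'$ against a kernel bounded by one. Applying this in each variable gives
$$
\operatorname{osc}_RT\le2\sum_{\emptyset\ne S\subseteq\{1,\dots,q\}}h^{|S|-q}\int_R|\partial_ST|\,d\theta,
$$
where $\partial_S$ differentiates once in each variable of $S$. For $\theta\in R$, we have $\mu(R)h^{-q}\le B\prod_jW_M(\theta_j)$. Proposition 2, applied in each variable, now yields for $m\le M$
$$
\sum_R\mu(R)\operatorname{osc}_RT\le B\sum_{S\neq\emptyset}(hm)^{|S|}\int|G|\,d\mu\le B\frac mM\int|G|\,d\mu .
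$$
On each cube, compare $\chi(T)$ with its $\mu_\pm$-average. By (3.2), the left side of (3.1) is at most
$$2\sum_R\mu(R)\operatorname{osc}_RT+\frac\delta2\int|G|\,d\mu.$$
It remains to take $m/M$ small. ∎

**Proposition 5.** Let Assumption A hold, and put $r=(1-\eta)/\eta$. Fix $u_0,u_1$ with $0<u_0<\inf r$ and $\sup r<u_1<1$. With probability close to one, for $m=\lfloor cd_n\rfloor$, there is $x^\circ\in X$ such that
$$
x^\circ_j=C\ \ (j\in I_-),\qquad u_0C\le x_i^\circ\le u_1C\ \ (i\in I_+),\qquad\|w_{x^\circ}\|\le m^{-m/3}.
$$
Moreover, $x^\circ$ maximizes $e^Tx$ over $X$, $\|w^*\|\le m^{-m/3}$, and $x_j^*=C$ for all $j\in I_-$.

**Proof.** Let $\chi(t)=\max\{u_0t,u_1t\}$. Then
$$
\int\chi(G)\,d\mu_+-\int G\,d\mu_-=\int\eta\,(\chi(G)-rG)\,d\mu\ge c\int|G|\,d\mu .
$$
Proposition 4 with a small $\delta$ therefore gives
$$\sum_{j\in I_-}G(\xi_j)\le\sum_{i\in I_+}\chi(G(\xi_i))\qquad\text{for all }G\in\mathcal P_m.$$
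The right side is the support function of the compact convex set of functionals $G\mapsto\sum_{i\in I_+}\lambda_iG(\xi_i)$ with $\lambda_i\in[u_0,u_1]$. By separation, the functional on the left belongs to this set. Take the corresponding $\lambda$ of least norm, and put $x_i^\circ=C\lambda_i$ on $I_+$ and $x_j^\circ=C$ on $I_-$. Then $\Lambda_{x^\circ}$ vanishes on $\mathcal P_m$, and $G=1$ shows that $x^\circ\in X$. Since $m$ is at least a fixed positive power of $n$, (2.3) gives the bound on $\|w_{x^\circ}\|$.

Every $x\in X$ satisfies $e^Tx=2\sum_{j\in I_-}x_j\le e^Tx^\circ$. Thus $f(x^*)\le f(x^\circ)$ implies $\|w^*\|\le\|w_{x^\circ}\|<1$. We also have $n_-\le u_1n_+<n_+$, so the class in (2.2) must be $I_-$. ∎

### 3.2 The obstruction to further cancellation

We next show that the cancellation stops at a degree of order $d_n$.

**Proposition 6.** Consider either of the following cases.

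(i) Assumption A holds with $\beta>1/2$, and $d=d_n$.

(ii) The density $\rho$ is arbitrary, both classes have positive probability, and $d=(n/\log n)^{1/q}$.

Then $\|w^*\|\ge\exp(-Bd\log n)$ with probability close to one.

**Proof.** We shall find $G\in\mathcal P_m$ with $m\le Bd$ and $0\le G\le B$ on $\Omega$, such that
$$
\sum_{j\in I_-}(G\gamma)(\xi_j)-\sum_{i\in I_+}(G\gamma)(\xi_i)\ge c. \tag{3.3}
$$
If $x^*=C$ on $I_-$, then (3.3) gives $-\langle w^*,G\gamma\rangle\ge cC$. By Proposition 1(b) and (c), $\|G\gamma\|\le\exp(Bd\log n)$, and the claim follows. The construction works equally with the classes interchanged. By (2.2), this covers every case with $\|w^*\|<1$, and otherwise there is nothing to prove.

Fix an integer $\tau$ with $2\tau>q$, and in case (i) also with $\tau>\beta$. For an integer $\ell$ and a center $\theta^\circ\in[0,\pi]^q$, define
$$
G=\prod_{j=1}^q\big(F(\theta_j-\theta_j^\circ)+F(\theta_j+\theta_j^\circ)\big),\qquad F(t)=\Big(\frac{\sin(\ell t/2)}{\ell\sin(t/2)}\Big)^{2\tau}.
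$$
This is a trigonometric polynomial that is even in each variable, so $G\in\mathcal P_{\tau\ell}$ as a function of $s$. On $[0,\pi]^q$,
$$
0\le G\le B\prod_j(1+\ell|\theta_j-\theta_j^\circ|)^{-2\tau},\qquad G\ge c\ \text{ if }\max_j|\theta_j-\theta_j^\circ|\le1/\ell. \tag{3.4}
$$
Recall also that $c\le\gamma\le1$ on $\Omega$.

*Case (i).* The cube $[0,A/d]^q$ has $\mu_-$-mass at least $cA^{2\beta q}/n$. For a large constant $A$, it therefore contains a negative sample with probability as close to one as desired. Let $\theta^\circ$ be the first such sample, and let $\ell=\lceil Ld\rceil$ with $L\ge1$. Condition on the labels and the negative inputs. By (3.4), the expectation of $\sum_{I_+}G(\xi_i)$ is at most
$$
Bn\big[\ell^{-1}(A/d+1/\ell)^{2\beta-1}\big]^q\le BA^{(2\beta-1)q}L^{-q}.
$$
For large $L$, Markov's inequality gives (3.3).

*Case (ii).* Let $R(\theta,h)$ be the closed cube with center $\theta$ and side $2h$. By the maximal theorem and the Lebesgue differentiation theorem, there are a set $E$ of positive measure and constants $A,h_0$ such that, for $\theta\in E$,
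$$
\mu_+(R(\theta,h))\le Ah^q\quad(h>0),\qquad\mu_-(R(\theta,h))\ge h^q/A\quad(0<h\le h_0).
$$
Put $\ell=\lceil L_2d\rceil$, $h=L_1/\ell$ and $\lambda=n\ell^{-q}$, so that $\lambda\sim L_2^{-q}\log n$. The large constants $L_1$ and $L_2$ are chosen below, in this order. Take a maximal family of disjoint cubes $R(\theta^\circ,h)$ with centers in $E$. It has at least $\operatorname{vol}(E)(4h)^{-q}\ge cn/\log n$ members. Call a cube *empty* if it contains no positive sample.

Conditionally on a given cube being empty, the samples remain independent and identically distributed. The number of negative samples in $R(\theta^\circ,1/\ell)$ is binomial with mean at least $\lambda/A$. Hence it exceeds $\lambda/2A$ with probability $1-o(1)$, uniformly over the cubes. Summing (3.4) over dyadic shells, we bound the conditional expectation of $\sum_{I_+}G(\xi_i)$ by
$$
Bn\sum_{j\ge0}(2^jL_1)^{-2\tau}A(2^{j+1}h)^q\le BAL_1^{q-2\tau}\lambda .
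$$
Given $\varepsilon$, we can thus choose $L_1$ so that (3.3) fails with conditional probability at most $\varepsilon$ for all large $n$.

Now choose $L_2$ so that each cube is empty with probability at least $\exp(-2AL_1^q\lambda)\ge n^{-1/2}$. The number $Z$ of empty cubes then satisfies $\mathbb EZ\to\infty$. The indicators of emptiness are pairwise nonpositively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Hence $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

The expected number of empty cubes at which (3.3) fails is at most $\varepsilon\,\mathbb EZ$. This number is therefore below $\mathbb EZ/2$ with probability at least $1-2\varepsilon$. When both events occur, some empty cube satisfies (3.3). ∎

### 3.3 The upper bound

The next proposition is deterministic. It replaces the zero set of a decision function by a thin polynomial sublevel set.

**Proposition 7.** Fix $A,c_0>0$. Let $n$ be large and $n^{c_0}\le d\le n$. There is a nonrandom $m'\le Bd$ with the following property. Suppose that $g=w+b'$, where $w\in\mathcal H$, $b'\in\mathbb R$ and
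$$0<\|w\|\le\exp(Ad\log n)\|g\|_\infty.$$
Then there are $\delta>0$ and $T\in\mathcal P_{m'}$ with rational coefficients such that
$$
\|g/\delta-T\|_\infty\le1,\qquad\operatorname{vol}(A_T)\le n^{-7}.
$$

**Proof.** Normalize $g$ so that $\|g\|_\infty=|g(s^\circ)|=1$ with $s^\circ\in\Omega$. Then $|b'|\le1+\|w\|$. For a real unit vector $u$, put $\varphi(\zeta)=g(s^\circ+\zeta u)$. Proposition 1(a) gives $|\varphi(\zeta)|\le e^H$ for $|\zeta|\le\sqrt d$, where $H=Bd\log n$. Let $R=d^{1/4}$. By Jensen's formula, $\varphi$ has at most $4H/\log d\le Bd$ zeros $z_j$ in the disk $|\zeta|<R$. Write
$$
\varphi(\zeta)=\psi(\zeta)\prod_j\frac{R(\zeta-z_j)}{R^2-\bar z_j\zeta}.
$$
In this disk, $\psi$ has no zeros and $|\psi|\le e^H$, while $|\psi(0)|\ge1$. Harnack's inequality for $H-\log|\psi|$ gives $|\psi|\ge e^{-2H}$ for $|\zeta|\le R/2$. Each factor of the product has modulus at least $|\zeta-z_j|/2R$.

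For large $n$, we have $R/2\ge2\sqrt q$, the diameter of $\Omega$. Remove from $[0,2\sqrt q]$ the points within distance $n^{-9}$ of some $\operatorname{Re}z_j$. The removed set has length at most $Bn^{-8}$. On the remaining set,
$$|\varphi|\ge\exp(-Bd\log n)=:3\delta,$$
uniformly in $u$. Integration in polar coordinates about $s^\circ$ gives
$$\operatorname{vol}\{s\in\Omega\mid|g(s)|<3\delta\}\le Bn^{-8}\le n^{-7}.$$

Since $\log d\ge c_0\log n$, Proposition 1(a) approximates $g$ within $\delta/2$ by an element of $\mathcal P_{m'}$, where $m'=\lceil Bd\rceil$ with $B$ large enough. Divide this polynomial by $\delta$ and round its coefficients to obtain $T$. On $A_T$ we have $|g|\le2\delta$, which proves the volume bound. ∎

**Theorem 1.** The following bounds hold with probability close to one.

(a) If $\int\rho\log^+\rho<\infty$, then $p^*\le Bn/\log n$, for any fixed $\eta$.

(b) Under Assumption A, $p^*\le Bp_n$.

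**Proof.** If one class has probability zero, then $x^*=0$. Otherwise, take $d$ from Proposition 6, using case (ii) for part (a) and for $\beta=1/2$. Put $g_\pm=w^*+b\mp1$. Since $y^Tx^*=0$,
$$
\|w^*\|^2=\Lambda_{x^*}(g_\pm)\le nC\|g_\pm\|_\infty .
$$
Together with Proposition 6, this shows that $g_+$ and $g_-$ satisfy the hypothesis of Proposition 7. Let $T_\pm\in\mathcal P_{m'}$ be the resulting polynomials. By (2.1), the input of each unbounded support vector is a zero of $g_+$ or $g_-$. Hence it lies in $A_{T_+}\cup A_{T_-}$, and Proposition 3(b) gives
$$
p^*\le14(m'+1)^q+|\{i\mid\rho(\xi_i)>n^4\}| .
$$
The first term is at most $Bd^q$. In part (a), the second term has expectation at most $\frac{n}{4\log n}\int\rho\log^+\rho$. In part (b), $\rho\in L^{3/2}$, so its expectation is at most $n^{-1}\int\rho^{3/2}$. Markov's inequality completes the proof. ∎

### 3.4 The lower bound

By Proposition 5, the solution matches many moments to extreme accuracy. We show that a vector with few unbounded coordinates is very unlikely to do so. The key point is that the possible patterns of bounded coordinates are few, and can be listed without looking at the negative inputs.

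**Theorem 2.** Under Assumption A, $p^*\ge cp_n$ with probability close to one.

**Proof.** Choose $m=\lfloor cd_n\rfloor$ and $m'\le Bd_n$ so that the following events hold together with probability close to one.

- The conclusions of Proposition 5 hold, and (3.1) holds with $\delta=\frac12\inf(1-\eta)$.
- Every sample satisfies $\rho(\xi_i)\le n^4$.
- The polynomial $T_+\in\mathcal P_{m'}$ from the proof of Theorem 1 exists, and $A_{T_+}$ contains fewer than $7D'$ samples, where $D'=(m'+1)^q$.

Let $\mathcal E$ be their intersection. Put $\ell=\lfloor m/9q\rfloor$ and $D=\ell^q$, so that $D\ge cp_n$ and $D'\le BD$. It suffices to show that $\mathcal E\cap\{p^*\le D/2\}$ lies in an event of probability $o(1)$ that does not depend on $C$.

*Step 1. The moments are small.* Let $\Psi(s)\in[-1,1]^D$ be the vector of monomials $s^\nu$ with $1\le\nu_1\le\ell$ and $0\le\nu_j<\ell$ for $j\ge2$. Put
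$$E_\ell(s)=\sum_{j<\ell}(\|s\|^2/2\alpha)^j/j!.$$
Then $\|1-\gamma E_\ell\|_\infty\le B^\ell/\ell!$. Moreover, $s^\nu E_\ell\in\mathcal P_{3\ell}$ and $|s^\nu E_\ell|_1\le B$. On $\mathcal E$, Propositions 1(b) and 5 give, for large $n$,
$$
C^{-1}|\Lambda_{x^*}(s^\nu)|\le nB^\ell/\ell!+BC^{-1}m^{-m/3}(B\ell)^{3q\ell/2}\le\ell^{-\ell/2}=:\varrho .
$$
Since $x^*=C$ on $I_-$, it follows that
$$
\Phi:=\sum_{j\in I_-}\Psi(\xi_j)\ \in\ \sum_{i\in I_+}\frac{x_i^*}C\Psi(\xi_i)+[-\varrho,\varrho]^D. \tag{3.5}
$$

*Step 2. The possible values of $\Phi$ occupy a small volume.* Consider all pairs $(U,J)$ of subsets of $I_+$ such that $|J|\le D/2$, and $U$ differs in at most $7D'$ indices from a set $\{i\in I_+\mid T(\xi_i)<-1\}$ with $T\in\mathcal P_{m'}$. By Proposition 3(a), there are at most $n^{BD}$ such pairs. Let $\mathcal Z$ be the union, over these pairs, of the sets
$$
\sum_{i\in U}\Psi(\xi_i)+\sum_{i\in J}[0,1]\Psi(\xi_i)+[-\varrho,\varrho]^D .
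$$
A grid of mesh at most $\varrho/n$ in $[0,1]^J$ shows that each of these sets is covered by $(2n/\varrho)^{D/2}$ cubes of side $4\varrho$. Consequently,
$$
\operatorname{vol}(\mathcal Z)\le(n^B\varrho)^{D/2}. \tag{3.6}
$$
The set $\mathcal Z$ depends only on the labels and the positive inputs.

Outside $A_{T_+}$, the functions $T_+$ and $g_+$ have the same sign. By (2.1), the set $U=\{i\in I_+\mid x_i^*=C\}$ therefore differs from $\{i\in I_+\mid T_+(\xi_i)<-1\}$ only at samples in $A_{T_+}$. Hence, by (3.5), the events $\mathcal E$ and $p^*\le D/2$ imply $\Phi\in\mathcal Z$.

*Step 3. The map to $\Phi$ is nondegenerate.* Let $V$ be the $D\times n_-$ matrix with columns $\partial_1\Psi(\xi_j)$, $j\in I_-$. For a unit vector $u$, the polynomial $G=u^T\partial_1\Psi\in\mathcal P_\ell$ has $|G|_1\ge1$. On $\mathcal E$, inequality (3.1) with $\chi=|\cdot|$ and Proposition 1(c) give
$$
\sqrt n\,\|V^Tu\|\ge\sum_{j\in I_-}|G(\xi_j)|\ge cn\int|G|\,d\mu\ge cnB^{-\ell}.
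$$
Thus $\det(VV^T)\ge B^{-2\ell D}$. By the Cauchy–Binet formula, some $S\subseteq I_-$ with $|S|=D$ satisfies
$$
|\det V_S|\ge(B^\ell\sqrt n)^{-D}. \tag{3.7}
$$

*Step 4. The probability estimate.* Condition on the labels and fix such a set $S$. Condition also on all inputs outside $S$, which fixes $\mathcal Z$. Where $\rho(\xi_j)\le n^4$ for all $j\in S$, the joint density of the remaining inputs is at most $(Bn^4)^D$.

Fix their coordinates $2,\dots,q$, which range over a set of volume $2^{(q-1)D}$. Then $\Phi$ is a polynomial map of the $D$ first coordinates, with components of degree at most $\ell$ and Jacobian matrix $V_S$. By Bézout's theorem, each point has at most $\ell^D$ nonsingular preimages. By the area formula, the set on which $\Phi\in\mathcal Z$ and (3.7) holds has measure at most
$$\ell^D(B^\ell\sqrt n)^D\operatorname{vol}(\mathcal Z).$$
Sum over the at most $n^D$ choices of $S$ and use (3.6). The total probability is at most
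$$
\big(n^BB^\ell\ell^{-\ell/4}\big)^D .
$$
This tends to zero because $\ell$ is at least a fixed positive power of $n$. ∎

**Remark 1.** The case $\beta=1$ consists of the densities that are bounded above and away from zero. Thus $p^*$ has order $\sqrt n$ already for uniform inputs whose labels are independent tosses of a biased coin. The product arcsine density has finite entropy, so the case $\beta=1/2$ shows that Theorem 1(a) is sharp for every $q$ and $\alpha$.

## 4 The SSsNAL method on imbalanced data

In this section, we turn to the outer iterations of the method. The augmented Lagrangian method for the dual of $(\mathbf P)$ is the proximal point method for $f$. More precisely, criterion (A) of [11] with tolerance $\epsilon_k$ implies
$$
\|x^{k+1}-\operatorname{Prox}_{\sigma_kf}(x^k)\|\le\epsilon_k, \tag{4.1}
$$
by [14, Proposition 6]. The iterate $x^{k+1}$ is obtained by a projection onto $X$. The reduced Newton system of [11] at the accepted inner iterate has order $p(x^{k+1})$. We write $t_k:=\sigma_0+\dots+\sigma_{k-1}$ for the accumulated penalty.

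### 4.1 The error bound modulus

**Theorem 3.** Under Assumption A, the following holds with probability close to one. If
$$\|x-x^*\|\le\kappa\operatorname{dist}(0,\partial f(x))$$
for all $x$ in some neighborhood of $x^*$, then $\kappa\ge\exp(cd_n\log n)$. Moreover, there are points $x^0\in X\setminus\{x^*\}$ arbitrarily close to $x^*$ from which the exact iterates, with any penalties, satisfy
$$
\|x^k-x^*\|\ge\big(1-t_k\exp(-cd_n\log n)\big)\|x^0-x^*\|\qquad\text{for all }k.
$$

**Proof.** By Theorem 2, $p^*>\dim\mathcal P_m$ for some $m=\lfloor cd_n\rfloor$. Hence there is a unit vector $v$, supported on the unbounded support vectors, such that $\Lambda_v=0$ on $\mathcal P_m$. In particular, $y^Tv=0$. By (2.3),
$$
\|Qv\|\le\sqrt n\,\|w_v\|\le nB^mm^{-m/2}\le\exp(-cd_n\log n).
$$
For small $t>0$, the point $x^0=x^*+tv$ is feasible and has the same active constraints as $x^*$. The two normal cones of $X$ coincide, so $tQv\in\partial f(x^0)$. This proves the first assertion.

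For exact steps, monotonicity of $\partial f$ and the inclusion $(x^k-x^{k+1})/\sigma_k\in\partial f(x^{k+1})$ give
$$
\operatorname{dist}(0,\partial f(x^{k+1}))\le\|x^{k+1}-x^k\|/\sigma_k\le\operatorname{dist}(0,\partial f(x^k)).
$$
Hence $\|x^k-x^0\|\le t_k\|Qv\|\,\|x^0-x^*\|$, which proves the second assertion. ∎

### 4.2 The sparsity of the iterates and the warm start

To include a warm start, we allow step $k$ in (4.1) to use the function $f_k$ obtained by replacing $Q$ with a matrix $Q_k$. We call $Q_k$ *admissible* in either of two cases.

- It satisfies $0\preceq Q_k\preceq Q$. This includes $Q$ itself and the Nyström approximations [19], with any landmarks and any ridge term.
- It equals the random Fourier matrix $\widetilde Q$ with entries $\widetilde Q_{ij}=y_iy_jN^{-1}\sum_{l=1}^N\cos(\omega_l^T(\xi_i-\xi_j))$. Here $N$ is arbitrary, and the frequencies $\omega_l\sim N(0,I/\alpha)$ are drawn once, independently of the data.

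The penalties need not be monotone, and they may be chosen adaptively.

**Theorem 4.** Let $1/2<\vartheta<\bar\eta<1$. There is $\delta_0>0$, depending only on $\vartheta$ and $\bar\eta$, with the following property. Suppose that Assumption A holds and $|\eta-\bar\eta|\le\delta_0$ on $\Omega$. Then, with probability close to one, every sequence in $X$ generated by (4.1) with admissible matrices and with
$$
x^0=0,\qquad\sigma_0\ge n^{-a},\qquad\sum_k\epsilon_k\le\delta_0\min\{\sigma_0,C\}\sqrt n
$$
satisfies
$$
p(x^k)\ge\vartheta n,\qquad\|x^k-x^*\|\ge cC\sqrt n
$$
for all $k\ge1$ such that $t_k\le\exp(cd_n\log n)$.

**Proof.** Put $\bar r=(1-\bar\eta)/\bar\eta$, $u_0=\bar r-\delta$ and $u_1=\bar r+\delta$. The small number $\delta$ will depend only on $\vartheta$ and $\bar\eta$. Choose $\delta_0\le\delta$ so that $|r-\bar r|\le\delta/2$, and take $x^\circ$ and $m$ from Proposition 5.

The vector $x^\circ/C$ is a function of the data alone, and $\widetilde Q$ is positive semidefinite with conditional mean $Q$. By Markov's inequality, except on a further event of probability at most $1/n$, every admissible matrix satisfies
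$$
(x^\circ)^TQ_kx^\circ\le nm^{-2m/3}\le m^{-m/2}=:\Delta .
$$

Define $\bar x$ by $\bar x_j=C$ on $I_-$ and $\bar x_i=Cn_-/n_+$ on $I_+$. The equation $y^Tx^\circ=0$ gives $n_-/n_+\in[u_0,u_1]$, so
$$\|\bar x-x^\circ\|\le2\delta C\sqrt n.$$
Put $\tau=Cn/(2n_+)\le C$. A direct computation shows that
$$
\bar x^Tv=\tau\,e^Tv\qquad\text{whenever }y^Tv=0. \tag{4.2}
$$

Let $z^k$ be the exact sequence with the same matrices and penalties, and with $z^0=0$. Proximal mappings are nonexpansive, so $\|x^k-z^k\|\le\sum_j\epsilon_j$. We compare $z^k$ with a point on the segment $[0,x^\circ]$. Put
$$\theta_k=\min\{1,t_k/\tau\},\qquad v^k=z^k-\theta_kx^\circ.$$
The optimality condition for $z^{k+1}$, tested at $\theta_{k+1}x^\circ\in X$, gives
$$
\langle z^{k+1}-z^k,v^{k+1}\rangle\le\sigma_k\big(f_k(\theta_{k+1}x^\circ)-f_k(z^{k+1})\big)\le\sigma_k\Delta/2+\sigma_ke^Tv^{k+1}.
$$
We claim that
$$\sigma_ke^Tv^{k+1}\le(\theta_{k+1}-\theta_k)\,\bar x^Tv^{k+1}.$$
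If $\theta_{k+1}<1$, equality holds by (4.2). If $\theta_{k+1}=1$, then $e^Tv^{k+1}\le0$, because $x^\circ$ maximizes $e^Tx$ over $X$. Since $\sigma_k\ge(\theta_{k+1}-\theta_k)\tau$, the claim again follows from (4.2).

Subtracting $(\theta_{k+1}-\theta_k)\langle x^\circ,v^{k+1}\rangle$, we obtain
$$
\|v^{k+1}\|^2-\|v^k\|^2\le2\langle v^{k+1}-v^k,v^{k+1}\rangle\le\sigma_k\Delta+2(\theta_{k+1}-\theta_k)\|\bar x-x^\circ\|\,\|v^{k+1}\| .
$$
Let $V_k=\max_{j\le k}\|v^j\|$. Summation gives $V_k^2\le t_k\Delta+2\theta_k\|\bar x-x^\circ\|V_k$, and hence
$$
V_k\le4\delta\theta_kC\sqrt n+\sqrt{t_k\Delta}.
$$
For $k\ge1$, we have $\theta_kC\ge\min\{\sigma_0,C\}\ge n^{-a}$. Thus, if $t_k\le m^{m/4}$ and $n$ is large,
$$
\|x^k-\theta_kx^\circ\|\le6\delta\theta_kC\sqrt n. \tag{4.3}
$$

Let $u=\min\{u_0,1-u_1\}$. For $i\in I_+$, the number $\theta_kx_i^\circ$ is at distance at least $u\theta_kC$ from both $0$ and $C$. By (4.3), at most $36\delta^2n/u^2$ of these coordinates of $x^k$ are at a bound. Therefore
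$$
p(x^k)\ge\Big(\frac1{1+u_1}-\frac{36\delta^2}{u^2}\Big)n .
$$
The coefficient tends to $\bar\eta$ as $\delta\to0$, which proves the first assertion.

Finally, $\sum_{i\in I_+}x_i^*=Cn_-$, so at least $n_--p^*$ coordinates of $x^*$ in $I_+$ equal $C$. Here $n_-\ge u_0n/2$, while $p^*=o(n)$ by Theorem 1. It follows that
$$\|x^*-\theta_kx^\circ\|\ge(1-u_1)C\sqrt{u_0n/4}.$$
For small $\delta$, this and (4.3) prove the second assertion. ∎

**Remark 2.** Suppose in Theorem 4 that $\sigma_0\le n^a$ and that the ratios $\sigma_{k+1}/\sigma_k$ are bounded by a constant. Then its conclusions hold during the first $cd_n\log n$ outer iterations. For $q=1$, these are $c\sqrt n\log n$ iterations for uniform inputs and $cn$ iterations for arcsine inputs. After each of them, the reduced Newton system has order greater than $n/2$.

**Remark 3.** Under Assumption A, the Bayes classifier is constant, so these examples are easy as prediction problems. Theorem 4 bounds the distance to $x^*$, not the objective gap or the residual, and a residual test may stop the method much earlier. If the method stops at some $k\ge1$ below the penalty threshold, however, it returns a point with at least $\vartheta n$ unbounded support vectors, although the solution has only $O(p_n)$.

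## 5 Conclusion

In this paper, we determined the worst-case order of the number of unbounded support vectors for a fixed Gaussian kernel on independent samples from a cube. Among input densities of finite entropy, this order is $n/\log n$. Imbalanced data with inputs comparable to the uniform distribution give the order $\sqrt n$ in every fixed dimension. On the imbalanced examples, the error bound modulus grows faster than any power of $n$. When the class probability is also nearly constant, the SSsNAL iterates started at zero remain dense for every polynomially bounded accumulated penalty, with or without the kernel approximations considered above. A stronger sparsity guarantee for the method therefore needs an assumption that excludes such data.
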